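\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Stable Throughput Regions of Cognitive Networks with Many Primary Links Are Not Computably Approximable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a slotted cognitive network in which primary links with independent Bernoulli arrivals share a band with saturated secondary nodes. The secondary nodes use threshold energy detection and random access, and reception follows the SINR threshold model with constant gains. For one primary link the stability condition is explicit. We show that for sufficiently many primary links the stability region cannot be computed even approximately. There are a fixed number of primary links and a fixed open cube of arrival vectors such that no algorithm distinguishes the networks that are stable on the whole cube from those whose backlog diverges almost surely on the whole cube. This follows from a universality theorem. For every effectively open set $U\subseteq(1/4,3/4)^d$, there are a network and an open cube $\mathcal B$ such that the part of the stability region inside $(1/4,3/4)^d\times\mathcal B$ is exactly $U\times\mathcal B$. The networks are very large, the cube is small, and the access probabilities are chosen exactly. The arrival rates may vary freely in the cube, because the queues measure and cancel their own drifts.
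\end{abstract}

\section{Introduction}
A secondary network is admitted to a licensed band on the condition that the licensed traffic is still carried. For bursty traffic this means that the primary queues remain stable. The basic object of a network layer analysis is therefore the stability region, which is the set of arrival vectors that the primary links can sustain.

Fanous and Ephremides \cite{FE} determined this region for one primary link and any number of saturated secondary nodes with sensing errors and SINR reception. Their model of sensing errors has only one queue that can empty, and they point to queue interaction as the obstacle to going further. Later work treated cooperating secondary users \cite{KB} and several primary bands \cite{EK}. For interacting queues, the main tool is the dominant system of Rao and Ephremides \cite{RE}. Szpankowski \cite{Sz} and Borst, Jonckheere and Leskel\"a \cite{BJL} developed it into recursive descriptions of the region. These descriptions require that a busy queue never helps another queue. With several primary links on one band this requirement fails, since a busy primary can silence a secondary node that is hidden from another primary.

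Negative results are also known. Gamarnik \cite{Ga} proved that stability of constrained walks in the orthant is undecidable, using deterministic transitions. Gamarnik and Katz proved undecidability for deterministic priority networks \cite{GK1} and for fluid paths of the Skorokhod problem \cite{GK2}, in both cases from a given initial state. Baeumer and Kresin \cite{BK} recently treated stationarity of Hawkes processes. Undecidability at exactly specified rates, however, is compatible with a simple region, since all hard instances could lie on its boundary. A designer needs only to know the region to within a tolerance. To our knowledge, no earlier result for queueing systems rules this out.

In this paper we rule it out for cognitive networks with sufficiently many primary links. Stability remains undecidable under the promise that the answer is the same on a fixed cube of full dimension. More generally, any effectively open subset of $(1/4,3/4)^d$, multiplied by a cube, occurs as the part of a stability region inside a box. The networks have constant channel gains and exactly chosen access probabilities. We make no claim for Rayleigh fading or for a small number of primary links.

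The proof stores a computation in the queue lengths. The difficulty is that an arbitrarily small change in an arrival rate makes the stored numbers drift, which eventually destroys the computation. We let each storage element run once without data, and subtract what it accumulated from the next value written into it. This is the auto-zeroing technique of amplifier design \cite{ET}. It is exact only if the ratio of two successive time intervals is known exactly, and these intervals themselves depend on the unknown rates. The main new step is to drive the clock by one of the corrected values. The resulting loop has an exactly prescribed growth ratio for every arrival vector in the cube.

Several other ingredients are borrowed. The encoding of stacks by affine maps is due to Moore \cite{Mo}. The recursive restarting of a computation is Hooper's idea \cite{Ho}, and Blondel \emph{et al.} \cite{BBKT} applied it to stability. A rotating clock made of queues appears in \cite{GK2}. The representation of a signed number by two annihilating populations is standard in chemical computing \cite{OK}.

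Section II gives the model, and Section III defines stability and states the results. Section IV encodes an open set by an affine system. Section V builds the network, Section VI analyzes it, and Section VII concludes. Two proofs are placed in the appendices.

\section{System Model}
There are $n$ primary links with infinite buffers and finitely many saturated secondary nodes. Time is slotted. Primary queue $i$ receives a packet at the end of each slot with probability $\lambda_i$, independently of everything else. We write $Q(t)$ for the vector of primary queue lengths and $\|Q(t)\|$ for their sum.

\subsection{Channel Model}
Each transmitter is received at each other node with a given constant power. A primary packet is delivered, and leaves its queue, if its received power divided by noise plus interference exceeds a threshold $\beta_P$. Otherwise it stays in the queue.

\subsection{Multiple Access Protocol}
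A primary source transmits whenever its queue is nonempty. At the start of a slot, each secondary node compares the total primary power that it receives with its own threshold. If the power is below the threshold, node $j$ regards the channel as idle and transmits with probability $q_j$, independently. A misdetection thus occurs when the active primaries are received too weakly.

A \emph{network} is a list of all these powers, thresholds and access probabilities, which are rational. The arrival rates are not part of the network.

\subsection{Service Rules}
A \emph{service rule} assigns a rational success probability to each nonempty primary queue, as a function of the set of nonempty primary queues. Successes are conditionally independent.

\begin{lemma}\label{L:real}
From any service rule one can compute a network that realizes it.
\end{lemma}
\begin{proof}
Let primary $k$ be received with power $2^{k-1}$ everywhere except at its own destination. Encode the set of busy primaries by $\nu=\sum_{k\text{ busy}}2^{k-1}$. A secondary node of \emph{level} $m\in\{1,\dots,2^n-1\}$ has threshold $m+1/2$, so it senses an idle channel exactly when $\nu\le m$.

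For each $m$, take one node of level $m$ with access probability one and power $1-2\cdot3^{-m}$ at every primary destination. Let the noise power be one. If primary $i$ is busy, the noise, the other primaries and these nodes contribute
\[
J_i-3\cdot 3^{-\nu},\qquad J_i=1+2^n-2^{i-1}+3^{1-2^n},
\]
at destination $i$. Give link $i$ the direct power $\beta_PJ_i$.

For each pair $(i,m)$, add a node of level $m$ with power $4\cdot3^{-m}$ at destination $i$ and zero at the other primary destinations. Those with $m>\nu$ together contribute less than $2\cdot3^{-\nu}$. Hence link $i$ fails exactly when node $(i,\nu)$ transmits. Set the access probability of that node equal to the required failure probability.
\end{proof}

\section{Queue Stability}
\begin{definition}
The network is \emph{stable} at an arrival vector if $Q(t)$ converges in distribution to a proper limit from every initial state. It is \emph{transient} if $\|Q(t)\|\to\infty$ almost surely from every initial state. The \emph{stability region} is the set of arrival vectors at which it is stable.
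\end{definition}

We use the following form of Foster's criterion (see \cite{Ro}).

\begin{lemma}\label{L:foster}
Let $Q$ be a Markov chain on $\mathbb Z_+^n$ with bounded increments. Suppose there is $C$ such that, whenever $M=\|Q(0)\|$ is large enough, the chain reaches $\|Q\|\le M/2$ by time $CM$ with probability at least $1-1/M$. Then some finite set is reached in finite mean time from every state.
\end{lemma}
\begin{proof}
Stop at the earlier of the two times. For large $M$ the expected norm is then at most $3M/4$. Along successive stopping times of this kind, $\|Q(t)\|+t/(4C)$ is therefore a nonnegative supermartingale until a finite set is reached.
\end{proof}

A set is \emph{effectively open} if it is the union of a computably enumerable, possibly empty, family of open boxes with rational corners. Put $I=(1/4,3/4)$.

\begin{theorem}\label{T:main}
Let $U\subseteq I^d$ be effectively open. From a program enumerating $U$ one can compute an integer $n$, a network with $d+n$ primary links, and a nonempty open rational cube $\mathcal B\subset(0,1)^n$ with the following property. At every arrival vector $(\theta,\lambda)\in I^d\times\mathcal B$, the network is stable if $\theta\in U$ and transient if $\theta\notin U$.

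Moreover, from a rational $\theta\in I^d$ one can compute a network with $n$ primary links that is stable on all of $\mathcal B$ if $\theta\in U$, and transient on all of $\mathcal B$ otherwise.
\end{theorem}

The proof occupies Sections IV--VI.

\begin{corollary}\label{C:approx}
There are $n$, an open cube $\mathcal B\subset(0,1)^n$ and $\varepsilon_0>0$ for which no algorithm does any of the following for all networks with $n$ primary links:
\begin{enumerate}
\item[(i)] distinguish stability on all of $\mathcal B$ from transience on all of $\mathcal B$;
\item[(ii)] output a finite union of rational boxes whose symmetric difference with the stability region has volume at most $\varepsilon_0$;
\item[(iii)] output such a union within Hausdorff distance $\varepsilon_0$ of the region.
\end{enumerate}
\end{corollary}
\begin{proof}
Take a computable sequence of disjoint rational open intervals $I_k\subset I$. Let $U$ be the union of those $I_k$ for which the $k$th Turing machine halts. The second part of Theorem \ref{T:main}, at the midpoint of $I_k$, reduces the halting problem to (i). If $\varepsilon_0$ is less than half the volume of $\mathcal B$ and less than a quarter of its side, an algorithm for (ii) or (iii) solves (i).
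\end{proof}

\begin{corollary}
There are a network, an open cube $\mathcal B$ and a noncomputable number $\theta^*\in I$ such that $(\theta,\lambda)\in I\times\mathcal B$ is stable exactly when $\theta<\theta^*$. There is also a network whose stability region has a boundary of positive volume.
\end{corollary}
\begin{proof}
For the first claim take $U=(1/4,\theta^*)$, where $\theta^*$ is a noncomputable limit of a computable increasing sequence of rationals. For the second, cover the rationals of $I$ by a computable sequence of open subintervals of total length less than $1/4$. The boundary then contains $(I\setminus U)\times\mathcal B$.
\end{proof}

\section{An Affine System for the Set $U$}
Distances in $\mathbb R^8$ are measured in the maximum norm. Boxes in this section may have sides of length zero.

\begin{proposition}\label{P:aff}
From a program enumerating $U$ one can compute an integer $\Lambda\ge4$ and finitely many instructions $(P_\sigma,F_\sigma)$ of the following form. The $P_\sigma\subset\mathbb R^8$ are compact rational boxes whose closed $1/\Lambda$-neighborhoods $P_\sigma^+$ are disjoint. The map $F_\sigma$ acts affinely on each coordinate, with a rational constant term and a slope that is rational or is one of $\theta_l^{\pm1}$, $(1-\theta_l)^{\pm1}$. For $\theta\in I^d$:
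\begin{enumerate}
\item[(a)] If $\theta\notin U$, there is an infinite orbit $z^*_{k+1}=F_{\sigma_k}(z^*_k)$ with $z^*_k\in P_{\sigma_k}$. For $0\le i\le k$, the linear part of $F_{\sigma_{k-1}}\circ\dots\circ F_{\sigma_i}$ has norm at most $\Lambda^i$.
\item[(b)] If $\theta\in U$, there are $n_0$ and $\zeta>0$ such that no sequence $z_k\in P^+_{\sigma_k}$, $0\le k\le n_0$, satisfies $|z_{k+1}-F_{\sigma_k}(z_k)|\le\zeta$ for all $k<n_0$.
\end{enumerate}
\end{proposition}
\noindent\textit{Proof:} See Appendix A.

We write $L_\sigma$ for the linear map of $\mathbb R^9$ that sends $(w,wz)$ to $(w,wF_\sigma(z))$.

\section{Construction of the Network}
By Lemma \ref{L:real} it suffices to give a service rule.

\subsection{Registers and Moves}
A \emph{register} $r$ is a pair of primary queues $(Q_r^+,Q_r^-)$. Its \emph{value} is $x_r=Q_r^+-Q_r^-$. It is \emph{masked} if both queues are nonempty. It \emph{shows} $+$ if only $Q_r^+$ is nonempty, and it shows $-$ if only $Q_r^-$ is nonempty. We also use the name of a register for its value.

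A \emph{move} $\rho$ consists of \emph{guards}, which are registers with required signs, a disjoint set of \emph{targets}, and a drift vector $\xi_\rho$ supported on these registers. On a guard, the drift is zero or opposite to the required sign. The move is \emph{enabled} when all its guards show their signs and all its targets are masked.

Let $\xi$ be the sum of the drifts of the enabled moves. We will have $|\xi_r|\le1/4$. If $r$ is masked, serve $Q_r^+$ with probability $1/2-\xi_r$ and $Q_r^-$ with probability $1/2$. If $r$ shows a sign, serve its nonempty queue with probability $|\xi_r|$. This is a service rule, and
\begin{equation}\label{drift}
\mathbf E[x(t+1)-x(t)\mid\text{past}]=\delta+\sum_{\rho\text{ enabled}}\xi_\rho,\qquad \delta_r=\lambda_r^+-\lambda_r^- .
\end{equation}

All drifts carry a common small factor $\eta$. A \emph{transfer} with source $r$, speed $\kappa$ and gains $G_i$ is a pair of moves, one for each $s=\pm1$. The move has $r$ as a guard with sign $s$, drift $-s\kappa\eta$ on $r$, and drift $s\kappa\eta G_i$ on target $i$. The two moves may share further guards. Thus target $i$ receives, in the mean, exactly $G_i$ times the net amount taken from the source, however often the moves are enabled.

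The first $d$ links belong to no register and always succeed. After an almost surely finite time, their busy indicators $\chi_l$ are just their arrivals in the preceding slot. They are then Bernoulli$(\theta_l)$ variables, independent of the present and past of the registers. The register queues form a Markov chain by themselves, and from now on $Q$ denotes this chain.

Multiplying a target drift by $\chi_l$ multiplies the averaged gain by $\theta_l$. Multiplying the source drift by $\chi_l$ divides the gain by $\theta_l$ and reduces the speed by a factor of at most four. The same holds for $1-\chi_l$. Every entry of $L_\sigma$ that depends on $\theta$ is alone in its column, so each column can be implemented by a transfer. Equation (\ref{drift}) holds with the averaged drifts.

The analysis below applies without change if $\chi_l$ is replaced by a rational constant $\theta_l$ and the first $d$ links are deleted. This gives the second part of Theorem \ref{T:main}.

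\subsection{Stored Quantities}
The network stores a vector
\[
y=(y^0,y^1,\ell,\hat h)\in\mathbb R^9\times\mathbb R^9\times\mathbb R\times\mathbb R .
\]
The \emph{banks} $y^0,y^1$ have first coordinates $w^0,w^1$. In normal operation one bank is active and holds $(w,wz)$, and the other is idle. The number $\ell$ certifies that the previous step was valid, and $\hat h$ is a rough measure of the clock amplitude.

For $\alpha\in\{0,1\}$, an instruction $\sigma$ and $m\in\{1,\dots,5\}$, let $\mathcal C^m_{\alpha,\sigma}$ be the open cone of those $y$ with $w^\alpha>0$ for which $y/w^\alpha$ lies at distance less than $m\varrho$, in the maximum norm, from the box
\[
y^\alpha\in\{1\}\times P_\sigma,\qquad y^{1-\alpha}=0,\qquad \ell=1,\qquad \hat h\in[1/\Gamma,\Gamma].
\]
Each cone is defined by the positivity of two linear forms for each coordinate other than $w^\alpha$.

There are the following registers:
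\begin{itemize}
\item two clock registers $c_1,c_2$, and two auxiliary registers $e,g$;
\item $v=(v^0,v^1,v_\ell,v_h)$, one register for each coordinate of $y$;
\item $u=(u^0,u^1)$, one for each bank coordinate, and one more register $u_*$;
\item for each $(\alpha,\sigma)$, a \emph{narrow test} register for each form of $\mathcal C^2_{\alpha,\sigma}$, and a \emph{wide test} register for each form of $\mathcal C^4_{\alpha,\sigma}$.
\end{itemize}
Their number $R$ does not depend on $\Gamma$ or $\varrho$. Put $n=2R$ and
\[
\lambda_0=\frac1{16R},\quad f=\frac12\Big(\frac{\lambda_0}4\Big)^{2R},\quad K=16\Lambda^3,\quad \Gamma=\frac{8K}f,\quad \varrho=\frac1{10\Gamma}.
\]
The cones $\mathcal C^5_{\alpha,\sigma}$ are then pairwise disjoint. The cube $\mathcal B$ is given by
\[
\lambda_0<\lambda_r^-<\lambda_0+\varepsilon<\lambda_r^+<\lambda_0+2\varepsilon\quad\text{for all }r,
\]
where $\varepsilon\le\lambda_0/2$. In particular, $0<\delta_r<2\varepsilon$.

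\subsection{The Protocol}
Quadrants $1,2,3,4$ of the clock $(c_1,c_2)$ have the signs $(+,+)$, $(-,+)$, $(-,-)$, $(+,-)$. A move \emph{in quadrant $j$} has both clock registers as guards, with these signs.
\begin{enumerate}
\item \textit{Clock.} For each $s=\pm1$, one move has guard $c_1$ with sign $s$ and drift $s\eta$ on the target $c_2$. Another has guard $c_2$ with sign $s$ and drift $-s\eta$ on the target $c_1$. In quadrant 4, a move without targets has drift $\kappa_1\eta$ on $c_2$.
\item \textit{Clear, in quadrant 1.} Every register other than $c_1$, $c_2$ and $v$ is the source of a transfer of speed $\kappa_5$ without targets. A further move has drift $\eta$ on the target $v_h$.
\item \textit{Load, in quadrant 2.} Each register of $v$ is the source of a transfer of speed $\kappa_4$. The gains are such that, when the vector $y$ is taken from $v$, $u$ receives $(y^0,y^1)$, $u_*$ receives $w^0+w^1$, $g$ receives $-\hat h$, and each test register receives the value of its form at $y$.
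\item \textit{Compute, in quadrant 4.} For each $(\alpha,\sigma)$, each register of $u$ is the source of a transfer of speed $\kappa_2$, guarded by the wide tests of $(\alpha,\sigma)$ with sign $+$. When $(y^0,y^1)$ is taken from $u$, the registers $v^{1-\alpha}$, $e$ and $g$ receive, respectively,
\[
KL_\sigma y^\alpha-Ky^{1-\alpha},\qquad w^\alpha,\qquad(\Gamma+2)w^\alpha .
\]
A further transfer, from $u_*$ to $v_\ell$ with speed $\kappa_2$ and gain $K$, is guarded by the narrow tests of $(\alpha,\sigma)$ with sign $+$.
\item \textit{Inject.} One move has guards $e$ and $g$ with sign $+$, and $c_2$ with sign $-$. It has drift $-\kappa_3\eta$ on $e$ and $\kappa_3\eta$ on the target $c_1$.
\end{enumerate}

The remaining rational parameters are chosen in the order
\[
\kappa_1\ll\kappa_2\ll\kappa_3\ll\kappa_4\ll\kappa_5\ll1/\eta\ll1/\varepsilon .
\]
Each requirement below bounds one of them from below by a computable function of the earlier ones and of the affine system. None of these bounds involves $\theta$, the point $\lambda\in\mathcal B$, or $n_0$.

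\section{Protocol Analysis}
\subsection{Basic Estimates}
Fix $(\theta,\lambda)\in I^d\times\mathcal B$. Let
\[
S=\sum_r\min(Q_r^+,Q_r^-),\qquad H=|c_1|+|c_2|,
\]
so that $\|Q\|=\sum_r|x_r|+2S$. We work at a large scale $M$ and put $\Delta=M^{2/3}$. Constants in $O(\Delta)$ are independent of $M$ and of the initial state. Constants in $O(\varepsilon)$ depend only on what is chosen before $\varepsilon$. For a time window $[s,t]$, we write $T=t-s$, and $N_\rho$ for the number of its slots in which $\rho$ is enabled.

\begin{lemma}\label{L:est}
There is $\gamma>0$, computable from $R$ and $\kappa_3$, with the following property. For each fixed $C$, all large $M$ and every initial state, with probability at least $1-1/M$,
\begin{equation}\label{S}
S(t)\le(S(0)-t/8)^++2\Delta\qquad(t\le CM),
\end{equation}
and every window $[s,t]\subseteq[0,CM]$ with $S(s)\le4\Delta$ satisfies:
\begin{enumerate}
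\item[(E1)] $x(t)-x(s)=\delta T+\sum_\rho N_\rho\xi_\rho+O(\Delta)$.
\item[(E2)] If the values of the guards of $\rho$ have the required signs throughout, then $N_\rho\ge fT-O(\Delta)$.
\item[(E3)] Suppose that the clock stays in the open quadrant $j$ and, if $j=3$, that Inject is never enabled. Then $N_\rho=\pi_{j,\rho}T+O(\Delta)$ for each Clock move, where $\pi_{j,\rho}$ depends only on the network and $\lambda$.
\item[(E4)] Suppose that $T\ge M^{3/4}$ and $H(t)\le\gamma\eta T$. For every $j$ and every set $J$ of registers, at least $\gamma T$ slots have the clock in the open quadrant $j$ and exactly the registers of $J$ masked.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof:} See Appendix B.

Until the end of Section VI-C we work on this event, at times when $S\le4\Delta$. For a register $r$ outside the clock, let $\omega_r$ be one plus the sum of $\max|\xi_{\rho,r}|/\eta$ over the moves with target $r$, the maximum being over $\chi$. Applying (E1) since the last time at which $x_r$ did not have its final sign gives
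\begin{equation}\label{fill}
|x_r(t)|\le|x_r(s)|+\omega_r\eta T+O(\Delta).
\end{equation}
Suppose also that no move with target $r$ is enabled in the window, and that the further guards of a transfer with source $r$ and speed $\kappa$ have their required signs throughout. Then the same argument and (E2) give
\begin{equation}\label{empty}
|x_r(t)|\le\big(|x_r(s)|-f\kappa\eta T/8\big)^++O(\Delta).
\end{equation}

\subsection{Periods of the Clock}
While one clock register keeps its sign, (E1) and (E2) show that the other moves in the counterclockwise direction with speed between $f\eta/2$ and $(\kappa_3+2)\eta$, up to an error $O(\Delta)$. Hence a clock with $H$ of order $M$ rotates, whatever the other registers contain, and it crosses each axis in $O(\Delta)$ slots.

A \emph{period} starts with $c_1=h>0$ and $|c_2|\le2$. It ends at the first time after a visit to quadrant 3 at which $c_1>0$ and $c_2\ge0$. We denote the value of $c_1$ at that time by $h'$. If $H$ is of order $M$, then a period with $h$ of order $M$ starts within $O(M)$ slots. All periods considered below have $h$ of order $M$.

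Apart from $O(\Delta)$ slots, a period consists of four \emph{phases}, and phase $j$ lies in the open quadrant $j$. Their lengths $T_j$ satisfy
\begin{equation}\label{rough}
h/C_0\le\eta T_j\le C_0h,\qquad h/C_0\le h'\le C_0h,
\end{equation}
where $C_0\ge1$ depends only on $f$ and $\kappa_3$. If Inject is not enabled in phase 3, the bounds on $\eta T_j/h$ can be taken to depend only on $f$ and $\kappa_1$.

Call a period \emph{regular} if at its start $|x_r|\le5C_0^2\omega_rh$ for all $r$ outside the clock, and $|v_h|\le fh/8$. The \emph{emptying phase} of a register is phase 2 for $v$ and phase 1 for the other registers outside the clock.

\begin{lemma}\label{L:reg}
In a regular period, each register outside the clock is $O(\Delta)$ at the end of its emptying phase, and the next period is regular. If initially $\|Q\|=O(M)$ and all subsequent amplitudes satisfy $h\ge cM$ for a fixed $c>0$, then a regular period occurs within a bounded number of periods.
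\end{lemma}
\begin{proof}
The numbers $\omega_r$ for $v$ are fixed before $\kappa_4$, and all others are fixed before $\kappa_5$. Choose these two speeds so that the amount subtracted in (\ref{empty}) during the emptying phase exceeds $20C_0^2\omega_rh$. By (\ref{fill}), the gain during a period is at most $4C_0\omega_rh+O(\Delta)$.

Thus in each period either $x_r$ is $O(\Delta)$ at the end of its emptying phase, or $|x_r|$ decreases by at least $h$. In a regular period the first alternative holds. After the first alternative, the next period starts with $|x_r|\le5C_0^2\omega_rh'$. For $r=v_h$ we even have $v_h=O(\varepsilon)h'$, since $v_h$ is a target only in quadrant 1.
\end{proof}

\subsection{Cancellation of the Unknown Rates}
By (E1) and (E3), the clock without injection has a constant velocity in each quadrant. Let $\tau_jh$ be the phase lengths of this deterministic motion. The $\tau_j$ depend on $\lambda$, and we never need their values. For each bank coordinate $i$, with registers $v_i$ and $u_i$, set
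\[
b_i=\delta_{v_i}(\tau_3+\tau_4),\qquad
\bar b_i=\delta_{v_i}(\tau_1+\tau_2)+\delta_{u_i}(\tau_2+\tau_3+\tau_4).
\]
These numbers are $O(\varepsilon)$. We write $b^\alpha,\bar b^\alpha$ for their vectors on bank $\alpha$. The \emph{content} $y$ of a regular period is defined by
\[
y^\alpha=v^\alpha(\text{start})+\bar b^\alpha h,\qquad
\ell=v_\ell(\text{start}),\qquad
\hat h=v_h(\text{end of phase 1}).
\]
Call the period \emph{live} if, for some $(\alpha,\sigma)$, all narrow tests are positive in some slot of phase 4.

\begin{lemma}\label{L:period}
There is $a=a(\lambda)\in[0,1/4]$ such that every regular period has the following properties.
\begin{enumerate}
\item[(a)] If it is live, then $y\in\mathcal C^3_{\alpha,\sigma}$ for a unique $(\alpha,\sigma)$, and $w^\alpha\ge fh/(8\Gamma)$. Up to errors $O(\Delta)$,
\[
v^{1-\alpha}(\mathrm{end})=KL_\sigma y^\alpha-Ky^{1-\alpha}+b^{1-\alpha}h,\qquad
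v^\alpha(\mathrm{end})=b^\alpha h,\qquad
h'=ah+w^\alpha .
\]
\item[(b)] If $y\in\mathcal C^1_{\alpha,\sigma}$, then it is live and $v_\ell(\mathrm{end})=K(w^0+w^1)+O(\varepsilon)h$.
\item[(c)] If it is not live, then the next period is not live and at least halves the amplitude.
\end{enumerate}
\end{lemma}
\begin{proof}
Up to $O(\Delta)$ we have $h/2\le\eta T_1\le2h/f$. Hence $fh/4\le\hat h\le3h/f$. By Lemma \ref{L:reg} and (E1), Load takes the vector $y+O(\varepsilon)h$ from $v$. Therefore $g=-\hat h+O(\varepsilon)h<0$ throughout phase 3. Inject is disabled there, and $T_j=\tau_jh+O(\Delta)$ for all $j$.

Throughout phases 3 and 4, each test register equals its form at $y$ plus $O(\varepsilon)h$. If $y$ lies in one of the cones for bank $\alpha$, or if a full set of tests for that bank is positive, then the upper constraint on $\hat h/w^\alpha$ gives $w^\alpha\ge fh/(8\Gamma)$. We choose $\varepsilon$ so that the errors are then below $\varrho w^\alpha$. For $m=2$ and $m=4$ this has two consequences:
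\begin{itemize}
\item if the tests of $\mathcal C^m_{\alpha,\sigma}$ are all positive in some slot of phase 4, then $y\in\mathcal C^{m+1}_{\alpha,\sigma}$;
\item if $y\in\mathcal C^{m-1}_{\alpha,\sigma}$, then they are all positive throughout phase 4.
\end{itemize}

(a) In a live period, $y\in\mathcal C^3_{\alpha,\sigma}$. The wide tests of $(\alpha,\sigma)$ therefore hold throughout phase 4. Since the cones $\mathcal C^5$ are disjoint, the tests of every other pair fail throughout.

We have $w^\alpha\le2\Gamma\hat h$, so $|y|/h$ is bounded by a constant fixed before $\kappa_2$. For large $\kappa_2$, (\ref{empty}) shows that $u=O(\Delta)$ in the second half of phase 4. By (E1), the total amount taken from $u_i$ is
\[
v_i(\text{start})+\delta_{v_i}(T_1+T_2)+\delta_{u_i}(T_2+T_3+T_4)+O(\Delta)=y_i+O(\Delta).
\]
Since $v=O(\Delta)$ at the end of phase 2, the formulas for $v$ follow.

Consider $e$, which is $O(\Delta)$ at the end of phase 1. The register from which it is fed starts phase 4 positive and has $\delta>0$. It therefore stays above $-O(\Delta)$, and the net amount taken from it in any subwindow is at least $-O(\Delta)$. (Apply (E1) up to its last nonpositive value in the subwindow.) Since $\delta_e>0$ and Inject requires $e>0$, we get $e\ge-O(\Delta)$ throughout.

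In the second half of phase 4 we have $g>0$, and the net inflow into $e$ has rate $O(\varepsilon)$, up to a total error $O(\Delta)$. For large $\kappa_3$, (E2) then gives $e\le O(\Delta)$ at the end of the period. The total injected into $c_1$ is therefore
\[
w^\alpha+\delta_e(\tau_2+\tau_3+\tau_4)h+O(\Delta).
\]
By (E3), the rest of the growth of $c_1$ in phase 4 is a constant multiple of $h$, up to $O(\Delta)$. The constant is at most $2\eta\tau_4$, which is below $1/8$ when $\kappa_1$ is large in terms of $f$. Adding $\delta_e(\tau_2+\tau_3+\tau_4)$ to it defines $a$.

(b) The narrow tests hold throughout phase 4, so $u_*$ is also emptied.

(c) No transfer into $v_\ell$ is enabled in phase 4, so the next period has $\ell=O(\varepsilon)h'$. A full set of positive tests in that period would require $\ell\ge w^\alpha/2\ge fh'/(16\Gamma)$. Hence that period is not live, Compute is disabled in its phase 4, and $g$ stays negative. Without injection the amplitude is at least halved.
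\end{proof}

Now consider consecutive live periods $k=0,1,\dots$, with amplitudes $h_k$. By Lemma \ref{L:period}(a), the active bank $\alpha$ of one period has content $O(\varepsilon)h$ in the next, so the active banks alternate. Write $X_k=(w_k,w_kz_k)$ for the active content, and put
\[
D_k=h_k-Kh_{k-1}.
\]
For $k\ge1$, the idle bank of period $k$ has content $bh_{k-1}+\bar bh_k+O(\Delta)$, where $b,\bar b$ are the vectors of that bank. Substituting this into Lemma \ref{L:period}(a) gives
\begin{align}
X_{k+1}&=KL_{\sigma_k}X_k+bD_k+\bar bD_{k+1}+O(\Delta),\label{X}\\
h_{k+1}&=ah_k+w_k+O(\Delta).\label{h}
\end{align}
The unknown drifts now enter the data only through $D_k$. By (\ref{h}),
\[
D_{k+1}=aD_k+(w_k-Kw_{k-1})+O(\Delta).
\]
The first coordinate of (\ref{X}), together with $a\le1/4$ and $b,\bar b=O(\varepsilon)$, then yields
\begin{equation}\label{D}
|D_{k+1}|\le\tfrac12\max(|D_k|,|D_{k-1}|)+O(\Delta)\qquad(k\ge2).
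\end{equation}
So the clock locks to the ratio $K$ for every $\lambda\in\mathcal B$.

\subsection{Transience for $\theta\notin U$}
Let $z_k^*$ be the orbit of Proposition \ref{P:aff}(a). Start a period with a large amplitude $h_0$ and $S\le2h_0^{2/3}$, and put $h_{-1}=h_0/K$. Choose $v$, up to rounding, so that
\[
w_0=(K-a)h_0,\quad y^0=w_0(1,z_0^*),\quad y^1=b^1h_{-1}+\bar b^1h_0,\quad \ell=w_0,\quad v_h=0 .
\]
Let all registers other than $c_1$ and $v$ have value zero. This period is regular because $\kappa_2$ is large. Also $D_0=0$, so (\ref{X}) holds already for $k=0$ and (\ref{D}) for $k=1$.

At the start of period $k$, apply Lemma \ref{L:est} afresh with $M=h_k$ and a fixed horizon constant that covers one period. We claim that, as long as its events occur, period $k$ is regular, has $h_k\ge(K/2)^kh_0$, starts with $S\le2h_k^{2/3}$, and has content in $\mathcal C^1_{\alpha,\sigma_k}$, where $\alpha=k\bmod 2$. The constants below do not depend on $k$.

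Suppose that the claim holds up to period $k$. We have $D_1=O(h_0^{2/3})$, so (\ref{D}) gives $D_{i+1}=O(h_i^{2/3})$ for $i\le k$. This proves the growth of $h_{k+1}$. Regularity follows from Lemma \ref{L:reg}, and the bound on $S$ from (\ref{S}). By (\ref{X}),
\[
|z_{i+1}-F_{\sigma_i}(z_i)|=O(h_i^{-1/3}).
\]
Since $(K/2)^{1/3}=2\Lambda$, Proposition \ref{P:aff}(a) gives
\[
|z_{k+1}-z^*_{k+1}|=O\Big(h_0^{-1/3}\sum_{i\ge0}\Lambda^{i+1}(2\Lambda)^{-i}\Big)=O(h_0^{-1/3})<\varrho .
\]
Equations (\ref{X}) and (\ref{h}) also give $h_{k+1}\le w_{k+1}\le2Kh_{k+1}$. Hence $\hat h/w_{k+1}\in[1/\Gamma,\Gamma]$ in period $k+1$. The idle bank is $O(\varepsilon)w_{k+1}$, and Lemma \ref{L:period}(b) gives $\ell/w_{k+1}=1+O(\varepsilon)$. This completes the induction. The same bounds hold in period 0 by construction.

The probability that one of the events fails is at most $\sum_k(2/K)^k/h_0<1$. On their intersection, $\|Q(t)\|\to\infty$.

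Given any state, we can make the above initial state dominate it by adding a common constant to all queues and taking $h_0$ large. All service probabilities in the registers are at most $3/4$, so every state leads to every larger one. Thus the chain escapes to infinity with positive probability from every state. All states are transient, and $\|Q(t)\|\to\infty$ almost surely.

\subsection{Stability for $\theta\in U$}
Start from any state with $\|Q(0)\|=M$ large, and work on the event of Lemma \ref{L:est} with horizon $C_*M$. By (\ref{S}), $S\le2\Delta$ from time $8M$ on.

\textit{Step 1: The clock dominates the backlog.} We show that, with $C_1=8+20/\eta$ and a constant $C_2$,
\begin{equation}\label{dom}
\|Q(t)\|\le C_2H(t)+O(M^{3/4})\qquad(t\ge C_1M).
\end{equation}
Let $r$ be outside the clock, with $x_r(t)\ne0$. Let $[s,t]$ be the longest window with $s\ge8M$ on which $x_r$ has its final sign. Either $|x_r(s)|\le2$, or else $s=8M$, $|x_r(s)|\le9M$ and $\eta T\ge20M$. In both cases $|x_r(t)|\le3T+2$. This is sufficient if $T<M^{3/4}$ or $H(t)>\gamma\eta T$.

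Otherwise (E4) shows that the Clear or Load move with source $r$ is enabled in at least $\gamma T$ slots. Its speed $\kappa$ is chosen after $\gamma$ and $\omega_r$, so we may require $\gamma\kappa\ge\omega_r+1$. Then (E1) gives
\[
|x_r(t)|\le|x_r(s)|-\eta T+O(\Delta)\le O(\Delta).
\]
Summing over $r$ proves (\ref{dom}).

\textit{Step 2: The number of consecutive live periods is bounded.} Consider such a sequence, of any fixed length. By (\ref{rough}) and (\ref{D}), $|D_k|\le C_3h_0+O(\Delta)$, where $C_3$ does not depend on the length. For $k\ge1$, (\ref{rough}), (\ref{X}) and $w_k\ge fh_k/(8\Gamma)$ give
\[
w_{k+1}\ge Kw_k-O(\varepsilon)h_k\ge2w_k .
\]
Also $w_1\ge fh_0/(8\Gamma C_0)$. Dividing (\ref{X}) by $w_{k+1}$, we obtain
\[
|z_{k+1}-F_{\sigma_k}(z_k)|\le C_42^{-k}+O(M^{-1/3}),\qquad z_k\in P^+_{\sigma_k},
\]
with $C_4$ again independent of the length. Choose $k_0\ge1$ with $C_42^{-k_0}<\zeta/2$. For large $M$, Proposition \ref{P:aff}(b) excludes $k_0+n_0+1$ consecutive live periods.

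\textit{Step 3: The backlog is halved.} Suppose that $\|Q\|>M/2$ up to time $C_*M$. By (\ref{dom}), $H\ge M/(3C_2)$ from time $C_1M$ on. By Lemma \ref{L:reg}, a regular period occurs within a bounded number of periods. By Step 2, one that is not live follows within a bounded number more. After that, Lemma \ref{L:period}(c) halves the amplitude in every period, so $H<M/(3C_2)$ after a further bounded number of periods.

None of these bounds depends on $C_*$ or $M$. By (\ref{rough}), all these periods end before time $C_*M$ if $C_*$ is large. This is a contradiction.

Lemma \ref{L:foster} now applies. Any two states lead to their coordinatewise maximum, and every state has a self-loop. Hence there is a unique closed communicating class, which is positive recurrent, aperiodic, and reached from every state. The register chain converges in distribution, and the first $d$ links converge to independent Bernoulli variables. The network is stable, and Theorem \ref{T:main} is proved. \hfill$\square$

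\section{Conclusion and Future Work}
The explicit stability condition for one primary link has no computable counterpart for sufficiently many primary links, even up to a fixed error. The obstruction is not confined to the boundary of the region or to specially tuned loads. It persists on a cube of full dimension, under random arrivals and random service.

Several questions remain. The construction uses exact access probabilities and success probabilities equal to zero, so it does not cover perturbed access probabilities or Rayleigh fading. The least number of primary links for which Corollary \ref{C:approx} holds is unknown. The case of a single primary link with bursty secondary queues is also not settled here.

\appendices
\section{Proof of Proposition \ref{P:aff}}
\textit{Detecting membership in $U$.} Consider the functions
\[
\phi(\vartheta)=2^m\prod_{l=1}^d\vartheta_l^{a_l}(1-\vartheta_l)^{b_l}
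\]
with nonnegative integer exponents. Call $\phi$ admissible if $\phi\le1$ on $[0,1]^d\setminus V$ for some box $V$ in the enumeration of $U$. For given $V$ this inequality is decidable by Tarski's theorem, so the admissible functions can be enumerated.

For $\theta\notin U$, their values at $\theta$ are at most one. For $\theta\in V$, these values are unbounded. Indeed, $\prod_l\vartheta_l^{\theta_l}(1-\vartheta_l)^{1-\theta_l}$ has its unique maximum at $\theta$, so its value there exceeds its maximum outside $V$. This remains true when the exponents are replaced by nearby rationals. Take a large power that clears denominators, and the largest admissible $m$.

Let $G$ be a nonhalting deterministic machine with two stacks that carries out the enumeration and never pops its bottom markers. It also acts on a real variable $p$, which it never reads. For each admissible $\phi$ it multiplies $p$ by the factors of $\phi(\theta)$ one at a time, with the factors 2 last. It then undoes these multiplications in reverse order. If $\Pi_k$ is the product of the multipliers in its first $k$ steps, then
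\begin{equation}\label{Pi}
0<\Pi_k\le1\ \text{ for all }k\ \text{ if }\theta\notin U,\qquad \sup_k\Pi_k=\infty\ \text{ if }\theta\in U .
\end{equation}

\textit{Restarting the computation.} We embed $G$ in a machine that also has a history stack, a call stack, and a two-way tape whose cells are blank or marked. It uses four operations.
\begin{itemize}
\item \emph{Open} saves the control state of $G$ on the history stack, resets that state, pushes bottom markers on the stacks of $G$, and replaces $p$ by $(p+1)/2$.
\item \emph{Close} is the inverse of Open.
\item \emph{Step} performs a transition of $G$ and pushes its name on the history stack.
\item \emph{Undo} pops a name and reverses that transition.
\end{itemize}
The machine stops if it fails to find an expected symbol. It executes the following recursive procedure, where $s=\pm1$ is a direction on the tape.

\smallskip
\noindent$\mathrm{Visit}(s)$:
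\begin{enumerate}
\item Mark the current cell. Open. Move by $s$.
\item While the current cell is blank: Step, call $\mathrm{Visit}(-s)$, move by $s$.
\item Move by $-s$.
\item While the current cell is blank: call $\mathrm{Visit}(-s)$, Undo, move by $-s$.
\item Close. Unmark the current cell. Return.
\end{enumerate}
\smallskip

The call stack stores only return points. The direction is kept in the finite control and is reversed at every call and every return.

The \emph{length} of a call made at a blank cell is the number of consecutive blank cells beyond that cell in the direction of the call. Its subcalls at distance $i$ have length $i-1$. By induction, a call of finite length $k$ runs a fresh copy of $G$ for $k$ steps and then returns, with the head, the tape, the stacks and $p$ restored. A call of infinite length runs a fresh copy forever. Neither depends on the earlier contents of the history stack, the call stack or the stacks of $G$.

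We claim that every infinite run, from any configuration with possibly infinite stacks, makes calls of unbounded or infinite length. Discard a bounded initial segment, so that all calls are made at blank cells. Suppose that all of them have length less than $k$. Then they all return.

Consider the activations that were already on the call stack. In loop 2, the call at the $i$th consecutive blank cell has length at least $i-1$. In loop 4, a call finds a mark within $k$ cells ahead. So both loops terminate, and these activations return one after another, infinitely often.

Let $W_i$ be the maximal blank interval containing the head just after the $i$th such return. The resumed activation, of direction $s$ say, finishes by erasing the mark that bounds $W_i$ on the side $-s$. Hence $W_{i+1}$ strictly contains $W_i$. The next activation has direction $-s$. Its loop 4 enters $W_i$ from that side and makes a call of length $|W_i|-1$. Thus $|W_i|\le k$ for all $i$, a contradiction. This proves the claim.

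\textit{Affine encoding.} Represent the tape by two stacks. A special symbol, which is never popped, stands for an infinite blank tail. Any contents of these stacks then represent a tape. The machine now has six stacks, a control state and the variable $p$, and we give each of them one coordinate. We arrange that each transition makes at most one push or pop on each stack and at most one operation on $p$.

Number the stack symbols $1,\dots,A$, and put $\Lambda=4A+4$. Pushing $i$ is the map $z\mapsto(z+4i)/\Lambda$, and popping $i$ is its inverse. There is one instruction $\sigma$ for each control state and tuple of top symbols at which the machine has a transition. Its box requires the control coordinate to equal the integer that numbers the state, a stack with top symbol $i$ to lie in $[4i/\Lambda,(4i+1)/\Lambda]$, and $p\in[0,1]$. Its map performs the transition, with slope zero on the control coordinate.

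The enlarged boxes are disjoint, and their stack coordinates lie in $[0,1]$. Along an orbit through the enlarged boxes, pushing $i$ therefore gives a value with top symbol $i$, and the matching pop restores the earlier value. So every such orbit follows a run of the machine from some configuration.

For (a), start $\mathrm{Visit}(1)$ on a blank tape with $p=1$. By (\ref{Pi}), $p$ stays in $[0,1]$, so the run gives an infinite orbit through the boxes $P_\sigma$. No stack goes below its initial height, so the product of the slopes on a stack coordinate since time zero is at most one. On $p$, this product has one factor $\Pi_k/2$ for each open activation, and it is also at most one. Each single slope on these coordinates is at least $1/\Lambda$. The product from time $i$ to any later time is therefore at most $\Lambda^i$.

For (b), suppose that there is an infinite orbit through the enlarged boxes. Along it, $p\in[-1/4,5/4]$, so $p\ge1/4$ after every Open. By the claim, fresh copies of $G$ run arbitrarily long, and (\ref{Pi}) makes $p$ unbounded. Hence no such orbit exists. If (b) failed, a diagonal limit of longer and more accurate sequences would be such an orbit, since the enlarged boxes are compact and finite in number. \hfill$\square$

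\section{Proof of Lemma \ref{L:est}}
We use finitely many martingales with bounded increments. By the Azuma--Hoeffding inequality and a union bound, each changes by at most $\Delta$ on every window of $[0,CM]$, except with probability $O(M^2e^{-cM^{1/3}})$. With (\ref{drift}), this gives (E1).

Every register queue has arrival rate at most $1/(8R)$, and a queue of a masked register is served with probability at least $1/4$. Bounding each minimum by the queue that is currently shorter, we get
\begin{equation}\label{Sdrift}
\mathbf E[S(t+1)-S(t)\mid\text{past}]\le\tfrac18-\tfrac14\mathbf 1\{S(t)>0\}.
\end{equation}
Summing since the last zero of $S$, or since time zero, gives (\ref{S}). Summing over a window with $S(s)\le4\Delta$ shows that $S=0$ in at least $T/2-O(\Delta)$ of its slots.

\textit{Proof of (E2).} In any slot, prescribe the arrivals at all register queues and the departures from the masked registers, and require no other departures from registers. Every such prescription has probability at least $(\lambda_0/4)^{2R}=2f$. In particular, after a slot with $S=0$, with probability at least $2f$ the values are unchanged and exactly a prescribed set of registers is masked. Taking this set to be the targets of $\rho$ proves (E2).

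\textit{Proof of (E3).} In an open quadrant, each clock register has a fixed shorter queue. The register is masked or shows its sign according to whether that queue is nonempty or empty. Inject is disabled in quadrants 1 and 2, and in quadrant 4 it acts on the longer queue of $c_1$. Under the hypothesis of (E3), the two shorter queues therefore follow a Markov kernel that depends only on $j$, $\eta$ and $\lambda$. They determine which Clock moves are enabled.

Their sum has bounded increments and drift at most $-1/8$ away from $(0,0)$. So return times to $(0,0)$ have exponential tails, and the first visit from a state of size $O(\Delta)$ takes $O(\Delta)$ slots, except with probability $e^{-c\Delta}$. Apply Bernstein's inequality to the independent cycles between visits, continuing the chain with the same kernel once the hypothesis ceases to hold. This gives (E3) for a given window with failure probability $O(Me^{-cM^{1/3}})$. A union bound covers all windows.

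\textit{Proof of (E4).} The increments of $S$ are at most $R$. For $m\ge R$, the drift of $(S-m)^+$ is at most $-1/8$ when $S\ge m+R$, at most $R$ when $|S-m|<R$, and zero otherwise. For any $k\ge1$, one of $m=R,3R,\dots,(2k-1)R$ has at most $T/k$ slots with $|S-m|<R$. Hence
\begin{equation}\label{tail}
\#\{S\ge2kR\}\le8RT/k+O(\Delta).
\end{equation}

Suppose that the clock spends at least $\gamma_iT$ slots in the closed quadrant $j$. Put $k=\lceil16R/\gamma_i\rceil$ and $L=2kR$. By (\ref{tail}), at least $\gamma_iT/2-O(\Delta)$ of these slots have $S<L$. From such a slot, the following happens with probability at least $(2f)^{L+2}$. During $L$ slots, paired departures reduce $S$ to zero. In one more slot, arrivals move the clock into the open quadrant. In the last slot, paired arrivals mask exactly $J$.

Treating each residue class of slots modulo $L+2$ by a separate martingale, and using $T\ge M^{3/4}$, we find at least $\gamma_i'T$ slots with the clock in the open quadrant $j$ and exactly $J$ masked, where
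\[
\gamma_i'=(2f)^{L+2}\gamma_i/4 .
\]

For $j=1,2,3,4$, let $\psi_j$ be the positive part of $c_2$, $-c_1$, $-c_2$, $c_1$, respectively. These functions are convex and lie between zero and $H$. In the open quadrant $j$, a Clock move increases $\psi_j$ at rate $\eta$ whenever its target is the only masked register. Moves that decrease $\psi_j$ while it is positive are enabled only in quadrant $j+1$ (modulo 4), and their total rate is at most $(1+\kappa_3)\eta$. If $n_{j+1}$ is the time spent in that quadrant, convexity and (\ref{drift}) give
\[
H(t)\ge\psi_j(t)\ge\eta\gamma_i'T-(1+\kappa_3)\eta\,n_{j+1}-2\varepsilon T-\Delta .
\]
If $H(t)\le\gamma\eta T$, $\gamma\le\gamma_i'/4$ and $\varepsilon\le\gamma\eta/4$, it follows that $n_{j+1}\ge\gamma_{i+1}T$, where $\gamma_{i+1}=\gamma_i'/(2+2\kappa_3)$.

Some closed quadrant contains at least $T/4$ slots. Starting there with $\gamma_0=1/4$ and going once around proves (E4) with $\gamma=\gamma_3'/4$. \hfill$\square$

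\begin{thebibliography}{99}
\bibitem{FE} A. Fanous and A. Ephremides, ``Stable throughput in a cognitive wireless network,'' arXiv:1205.1731, 2012.
\bibitem{KB} K. Kulkarni and A. Banerjee, ``On stable throughput of cognitive radio networks with cooperating secondary users,'' arXiv:1607.08394, 2016.
\bibitem{EK} A. El Shafie and T. Khattab, ``Maximum throughput for a cognitive radio multi-antenna user with multiple primary users,'' arXiv:1401.2119, 2014.
\bibitem{RE} R. Rao and A. Ephremides, ``On the stability of interacting queues in a multiple-access system,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
\bibitem{Sz} W. Szpankowski, ``Stability conditions for some distributed systems: Buffered random access systems,'' \emph{Adv. Appl. Probab.}, vol. 26, 1994.
\bibitem{BJL} S. Borst, M. Jonckheere, and L. Leskel\"a, ``Stability of parallel queueing systems with coupled service rates,'' \emph{Discrete Event Dyn. Syst.}, vol. 18, pp. 447--472, 2008.
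\bibitem{Ga} D. Gamarnik, ``On deciding stability of constrained homogeneous random walks and queueing systems,'' \emph{Math. Oper. Res.}, vol. 27, pp. 272--293, 2002.
\bibitem{GK1} D. Gamarnik and D. Katz, ``On deciding stability of multiclass queueing networks under buffer priority scheduling policies,'' \emph{Ann. Appl. Probab.}, vol. 19, pp. 2008--2037, 2009.
\bibitem{GK2} D. Gamarnik and D. Katz, ``Stability of Skorokhod problem is undecidable,'' arXiv:1007.1694, 2010.
\bibitem{BK} B. Baeumer and C. Kresin, ``Undecidability of stationarity for signed ReLU Hawkes processes,'' arXiv:2612.04766, 2026.
\bibitem{ET} C. C. Enz and G. C. Temes, ``Circuit techniques for reducing the effects of op-amp imperfections: Autozeroing, correlated double sampling, and chopper stabilization,'' \emph{Proc. IEEE}, vol. 84, 1996.
\bibitem{Mo} C. Moore, ``Unpredictability and undecidability in dynamical systems,'' \emph{Phys. Rev. Lett.}, vol. 64, 1990.
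\bibitem{Ho} P. K. Hooper, ``The undecidability of the Turing machine immortality problem,'' \emph{J. Symbolic Logic}, vol. 31, 1966.
\bibitem{BBKT} V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, ``The stability of saturated linear dynamical systems is undecidable,'' \emph{J. Comput. Syst. Sci.}, vol. 62, 2001.
\bibitem{OK} K. Oishi and E. Klavins, ``Biomolecular implementation of linear I/O systems,'' \emph{IET Syst. Biol.}, vol. 5, 2011.
\bibitem{Ro} P. Robert, \emph{Stochastic Networks and Queues}. Berlin: Springer, 2003.
\end{thebibliography}

\end{document}
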